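\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The optimal GMRES rate for non-convex sets]{The optimal GMRES rate for non-convex sets of bounded secant variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $E\not\ni0$ be a compact set bounded by a rectifiable Jordan curve of finite secant variation $v(E)$. Let $A$ be a bounded Hilbert space operator with spectrum in $E$, such that the numerical radius of $(z-A)^{-1}$ is at most $1/\dist(z,E)$ for all $z\notin E$. For convex $E$, this means that $E$ contains the numerical range of $A$. We show that the $n$th ideal GMRES residual of $A$ is at most $e^{Cv(E)}\gamma^n$, where $\gamma$ is the convergence factor of $E$ and $C$ is an absolute constant. Reentrant corners and cusps are allowed. Under these assumptions $E$ need not be a $K$-spectral set, and the Faber polynomials of $A$ may be unbounded. We also show that rectifiability alone does not imply the rate $O(\gamma^n)$.
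\end{abstract}

\maketitle

\noindent{\bf Classification AMS:} 47A12, 47A10, 30E10, 65F10

\section{Introduction and statement of the results}

Let $A$ be a bounded linear operator on a complex Hilbert space $\mathcal H$, possibly a matrix, with spectrum $\sigma(A)$ and numerical range $W(A)$. Write $\PP_n$ for the polynomials of degree at most $n$. The ideal GMRES problem \cite{GT} asks for the size of
\[
 \delta_n(A)=\min\{\|p(A)\|\,;\ p\in\PP_n,\ p(0)=1\},\qquad n\ge1 .
\]
We look for bounds in terms of a set $E\supset\sigma(A)$ which do not involve the dimension of $\mathcal H$.

Throughout, $E\subset\C\setminus\{0\}$ is compact and connected, has more than one point, and has connected complement. Let $\Psi$ map $\{|w|>1\}$ conformally onto $\C\setminus E$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. We put
\[
 \Phi=\Psi^{-1},\qquad w_0=\Phi(0),\qquad \gamma=1/|w_0| .
\]
The Faber polynomial $F_n$ is the polynomial part of $\Phi^n$ at infinity. For a normal operator with spectrum $E$, the maximum principle gives $\delta_n(A)\ge\gamma^n$. So the best that one can hope for is $\delta_n(A)\le K\gamma^n$, with $K$ depending only on $E$.

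When $\partial E$ is a rectifiable Jordan curve, its secant variation is
\[
 v(E)=\operatorname*{ess\,sup}_{z\in\partial E}\ \frac1\pi\int_{\partial E\setminus\{z\}}|d_\sigma\arg(\sigma-z)|\ \ge1 .
\]
We denote by $\tau(E)\ge2\pi$ the total rotation of $\partial E$, that is, the total variation of its tangent angle. Radon \cite{Ra} showed that $\pi v(E)\le\tau(E)$, and $v(E)$ is also finite for every piecewise Dini-smooth curve \cite{Ga}. By the work of K\"ovari and Pommerenke \cite{KP}, $|F_n|\le1+v(E)$ on $E$. For normal operators, finiteness of $v(E)$ therefore gives the rate $O(\gamma^n)$.

For non-normal operators, Beckermann \cite{Be} obtained this rate by proving that $\|F_n(A)\|\le2$ if $E$ is convex and contains $W(A)$. Such a set does not exist when $0\in W(A)$. For this reason Beckermann and Crouzeix \cite{BC} removed a disk $\{|z|<r\}$ from a convex set containing $W(A)$. They proved that $\|F_n(A)\|\le2v(E)$ if the remaining set $E$ is simply connected and $\nu(A^{-1})\le1/r$, where $\nu$ denotes the numerical radius. They also noticed that the relation with $v(E)$ seems to be lost when a continuous family of disks is removed \cite[Remark 5(b)]{BC}.

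In order to treat general sets, we impose their hypothesis on every disk which avoids $E$:
\begin{equation}\label{R}
 \sigma(A)\subset E,\qquad \nu\big((z-A)^{-1}\big)\le\frac1{\dist(z,E)}\quad\text{for all }z\notin E .
\end{equation}
For convex $E$, this is equivalent to $W(A)\subset E$. In general it follows from the classical growth condition $\|(z-A)^{-1}\|\le1/\dist(z,E)$. The latter holds, for instance, if $A$ is within distance $\varepsilon$ of a normal operator $N$ and $E$ contains the $\varepsilon$-neighborhood of $\sigma(N)$.

Since \cite{BC}, progress has come from $K$-spectral sets, that is, from inequalities $\|p(A)\|\le K\max_E|p|$ for all polynomials $p$. Dritschel, Est\'evez and Yakubovich \cite{DEY} treat sets with exterior disks of a fixed radius. Putinar and Tsikalas \cite{PT} give complete bounds for analytic boundaries. After the proofs of Crouzeix's conjecture \cite{Ji,LS}, Crouzeix and Greenbaum \cite{CG2} improved their estimates of \cite{CG1}. Under \eqref{R}, their method leads to
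\[
 K=2+\frac1\pi\int_{\partial E}\frac{|d\sigma|}{r(\sigma)},
\]
where $r(\sigma)$ is the radius of the largest exterior disk touching $E$ at $\sigma$. This integral diverges as soon as $E$ has one reentrant corner. For such sets, the bounds known to us are those of Kreiss type \cite{TT}, which lose a factor growing with $n$ or with the dimension.

Our main result is that there is no such loss. Here and below, $C$ denotes absolute constants.

\begin{theorem}\label{thm1}
Let $\partial E$ be a rectifiable Jordan curve, let $A$ satisfy \eqref{R}, and let $n\ge1$.
\\{\bf (a)} If $v(E)<\infty$, then $\delta_n(A)\le e^{Cv(E)}\,\gamma^n$.
\\{\bf (b)} If $\tau(E)<\infty$, then $\delta_n(A)\le \tau(E)^{C}\,\gamma^n$.
\end{theorem}

The constants do not depend on how close the origin is to $E$. Unlike those of \cite{Be,BC}, they are not made explicit.

We derive Theorem~\ref{thm1} from an estimate which needs no regularity of $\partial E$. For $|w|>1$, let
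\[
 q_w(\zeta)=\frac{\Psi(w)-\zeta}{(w-w/|w|)\,\Psi'(w)},\qquad
 \beta(w)=\max_{\zeta\in E}\frac{\big(1-\Re q_w(\zeta)\big)_+}{|q_w(\zeta)|^2}.
\]
If $\Psi$ were affine, $E$ would lie in the half-plane $\Re q_w\ge1$. Thus $\beta(w)$ is a one-sided measure of flatness, in the spirit of the numbers of Jones \cite{Jo}. Koebe's theorem on the disk of center $w$ and radius $|w|-1$ gives
\begin{equation}\label{koebe}
 |q_w|\ge1/4\ \text{ on }E,\qquad 0\le\beta(w)\le20 .
\end{equation}
Let $m$ be the area measure, and let $G(w)=\log|(\bar w_0w-1)/(w-w_0)|$ be the Green function of $\{|w|>1\}$ with pole $w_0$.

\begin{theorem}\label{thm2}
For every $E$ as above and every $n\ge1$, there is $p\in\PP_n$ with $p(0)=1$ such that all operators $A$ satisfying \eqref{R} obey
\[
 \|p(A)\|\le e^{C(1+J_n)}\gamma^n,\qquad
 J_n=\int_{1+1/n<|w|<2}\frac{G(w)\,\beta(w)}{(|w|-1)^2}\,dm(w).
\]
In particular, $\delta_n(A)=O(\gamma^n)$ whenever
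\begin{equation}\label{szego}
 \int_{1<|w|<2}\frac{\beta(w)}{|w|-1}\,dm(w)<\infty .
\end{equation}
\end{theorem}

Our last result shows that Theorem~\ref{thm1} can be reached neither through Faber polynomials nor through $K$-spectral sets, and that some geometric assumption is needed. We do not know whether \eqref{szego} is necessary for Jordan domains.

\begin{theorem}\label{thm3}
For each of the following statements, there are a set $E$ and a bounded operator $A$ for which it holds, with $\sigma(A)\subset E$ and $\|(z-A)^{-1}\|\le1/\dist(z,E)$ for all $z\notin E$.
\\{\bf (a)} $\partial E$ is a piecewise analytic Jordan curve, $\tau(E)<\infty$, and $\|F_n(A)\|\to\infty$. In particular, $E$ is not $K$-spectral for $A$ for any $K$.
\\{\bf (b)} $\partial E$ is a rectifiable Jordan curve, and $\delta_n(A)/\gamma^n\to\infty$.
\end{theorem}

Theorems~\ref{thm1} and~\ref{thm2} are proved in \S2. In place of the positivity of the double layer potential of $A$, we use a differential inequality for its resolvent (Lemma~\ref{lem_pde}). This inequality provides a weight for a weighted Faber polynomial (Lemma~\ref{lem_weight}), and Lemma~\ref{lem_geo} relates $\beta$ to $v(E)$. The examples of Theorem~\ref{thm3} are constructed in \S3. In \S4 we apply the results to perturbations of normal matrices and to matrix functions.

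\section{Proof of the upper bounds}

We write $S(w)=(\Psi(w)-A)^{-1}$ for $|w|>1$. A norm is at most twice the numerical radius, so \eqref{R} and \eqref{koebe} yield
\begin{equation}\label{kreiss}
 \|q_w(A)^{-1}\|=(|w|-1)\,|\Psi'(w)|\,\|S(w)\|\le8 .
\end{equation}
The generating function $w\Psi'(w)S(w)=\sum_{k\ge0}F_k(A)w^{-k}$ is therefore bounded by $16$ for $|w|\ge2$. By the Schwarz lemma,
\begin{equation}\label{far}
 \|w\Psi'(w)S(w)-1\|\le34/|w|\quad(|w|\ge2),\qquad \|F_1(A)\|\le34 .
\end{equation}

\begin{lemma}\label{lem_pde}
Let $A$ satisfy \eqref{R}, let $x\in\mathcal H$, and let $u(w)$ be either $(|w|^2-1)\|S(w)x\|^2$ or $(|w|^2-1)\|S(w)^*x\|^2$. Then $\Delta u\le Vu$, where, with an absolute constant $C_0$,
\[
 V(w)=C_0\,\frac{\beta(w)+|w|-1}{(|w|-1)^2}\quad(1<|w|<2),\qquad V(w)=\frac{C_0}{|w|^4}\quad(|w|\ge2).
\]
\end{lemma}

\begin{proof}
Put $\rho=|w|^2-1$ and $\varphi=S(w)x$, so that $\varphi'=-\Psi'S\varphi$. For $u=\rho\|\varphi\|^2$ we find
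\[
 \frac\rho4\,\Delta u=\rho\|\varphi\|^2+2\rho\Re\big(w\langle\varphi',\varphi\rangle\big)+\rho^2\|\varphi'\|^2=\|B\varphi\|^2-\|\varphi\|^2,
\]
where $B=\bar w-\rho\,\Psi'(w)S(w)$. For $\varphi=S(w)^*x$, the same identity between the outer terms holds with $B^*$ in place of $B$. In both cases,
\begin{equation}\label{pde}
 \Delta u\le4\rho^{-2}(\|B\|^2-1)\,u .
\end{equation}
For $|w|\ge2$, we write $B=1/w-(\rho/w)(w\Psi'S-1)$ and get $\|B\|\le35$ from \eqref{far}.

For $|w|<2$, let $X=q_w(A)$. As $q_w$ is affine, $X$ satisfies \eqref{R} with respect to $q_w(E)$. Take $b>\beta(w)$, $a=1/(2b)$ and $s=\sqrt{1+4b}$. On $q_w(E)$ we have $1-\Re q\le b|q|^2$, which is the same as $|q+a|\ge as$. Hence $\nu((X+a)^{-1})\le1/(as)$. Testing this on a vector $(X+a)\xi$ gives $as\Re\langle\xi,(X+a)\xi\rangle\le\|(X+a)\xi\|^2$, that is,
\[
 \frac2{s+1}\|\xi\|^2-(2-s)\Re\langle X\xi,\xi\rangle\le2b\,\|X\xi\|^2 .
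\]
Now $s-1\le2b$, and $\|\xi\|\le8\|X\xi\|$ by \eqref{kreiss}. It follows that
\[
 \|\xi\|^2-\Re\langle X\xi,\xi\rangle\le2b\|X\xi\|^2+b\|\xi\|^2+2b\,|\langle X\xi,\xi\rangle|\le82\,b\,\|X\xi\|^2 .
\]
Thus $\|(X-2)\xi\|^2\le(1+328\,b)\|X\xi\|^2$. Letting $b\to\beta(w)$, we obtain $\|1-2X^{-1}\|^2\le1+328\,\beta(w)$.

Finally, $B/\bar w=1-(1+1/|w|)X^{-1}$ is a convex combination of $1$ and $1-2X^{-1}$. So $\|B\|^2\le|w|^2(1+328\,\beta(w))$, and the lemma follows from \eqref{pde}.
\end{proof}

Fix $R\in(1,|w_0|)$, and let $G_R\le G$ be the Green function of $\{|w|>R\}$ with pole $w_0$. On the circle $|t|=R$ we use the Poisson kernel and the harmonic measure
\[
 P(w,t)=\frac{|w|^2-R^2}{|w-t|^2},\qquad d\omega(t)=P(w_0,t)\,\frac{|dt|}{2\pi R}.
\]
We define
\[
 Q(t)=\frac1{2\pi P(w_0,t)}\int_{|w|>R}G_R(w)P(w,t)V(w)\,dm(w)\ \ge0 .
\]
The function $Q$ is bounded, because $V$ is bounded and integrable on $\{|w|>R\}$, and $G_RP$ is bounded apart from its logarithmic singularity at $w_0$. The next lemma is an analytic form of Jensen's inequality in the Feynman--Kac formula; compare \cite{GH}. The point for us is that one weight serves for all $u$.

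\begin{lemma}\label{lem_weight}
Let $u$ be smooth on $\{|w|\ge R\}$, bounded above and below by positive constants, with $\Delta u\le Vu$. Then $\int ue^{-Q}\,d\omega\le u(w_0)$.
\end{lemma}

\begin{proof}
Let $h$ be the Poisson integral of $ue^{-Q}$. It is also bounded above and below by positive constants, and we must show that $h(w_0)\le u(w_0)$. The bounded function $f=h\log(u/h)$ has radial limits $hQ$ almost everywhere, and
\[
 \Delta f=h\,\frac{\Delta u}u-h\,|\nabla\log(u/h)|^2\le hV .
\]
Adding to $f$ the Green potential of $hV$ gives a bounded superharmonic function, for which $\infty$ is a removable point. Consequently,
\[
 f(w_0)+\frac1{2\pi}\int_{|w|>R}G_R\,hV\,dm\ \ge\ \int hQ\,d\omega .
\]
By Fubini's theorem and the definition of $Q$, the two integral terms are equal. Hence $f(w_0)\ge0$.
\end{proof}

We now take the polynomial part of an outer function times a power of $\Phi$. This is a classical device for scalar extremal problems \cite{Wi}, recently used for corners in \cite{MRW}. We differentiate once, so that the square of the resolvent appears, as in the semigroup criterion of Gomilko \cite{Go} and Shi and Feng \cite{SF}.

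\begin{proof}[Proof of Theorem~\ref{thm2}]
Put $\eta=1-\gamma$. We can always achieve $\|p(A)\|\le e^{Cn\eta}\gamma^n$. If $\gamma\ge1/10$, take $p=1$. Otherwise $|F_1(0)|\ge|w_0|/2$ by the area theorem, and by \eqref{far} we may take $p=(F_1/F_1(0))^n$. So we may assume that
\begin{equation}\label{large}
 n\eta\ge M(1+J_n),
\end{equation}
where $M$ is a large absolute constant.

Let $R=1+1/n$. Then $|w_0|-R\ge(|w_0|-1)/2=\eta|w_0|/2$. The mean of $G$ on a circle $|w|=r$ is at most $\log r$, so the part of $V$ not involving $\beta$ has a bounded integral against $G$. Therefore
\[
 J:=\int Q\,d\omega=\frac1{2\pi}\int_{|w|>R}G_RV\,dm\le C(1+J_n)\le Cn\eta/M .
\]
Let $g$ be the outer function on $\{|w|>R\}\cup\{\infty\}$ with boundary modulus $e^{-Q}$. Thus $|g|\le1$ and $|g(w_0)|=e^{-J}$. Set
\[
 k(w)=\frac{(|w_0|^2-R^2)\,w^2}{(\bar w_0w-R^2)^2},\qquad H(w)=\frac{w^{n+1}g(w)k(w)}{\Psi'(w)} .
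\]
We have $|k(t)|=P(w_0,t)$ for $|t|=R$, and $|k(w_0)|\ge1/(2\eta)$. Let $\tilde p\in\PP_n$ be the derivative of the polynomial part of $H\circ\Phi$. It depends only on $E$ and $n$. By Cauchy's formula,
\[
 \tilde p(A)=\frac1{2\pi i}\int_{|t|=R}t^{n+1}g(t)k(t)\,S(t)^2\,dt .
\]

For unit vectors $x,y$ we have $|\langle S^2x,y\rangle|\le\|Sx\|\,\|S^*y\|$. The corresponding functions $u$ of Lemma~\ref{lem_pde} are positive and have a positive limit at infinity. So the Cauchy--Schwarz inequality and Lemma~\ref{lem_weight} give
\begin{equation}\label{upper}
 \|\tilde p(A)\|\le\frac{R^{n+2}}{R^2-1}\,(|w_0|^2-1)\,\|S(w_0)\|^2\le\frac{Cn\eta\,|w_0|^2}{\ell^2},
\end{equation}
where $\ell=(|w_0|-1)|\Psi'(w_0)|$ and the last step uses \eqref{kreiss}.

It remains to bound $|\tilde p(0)|$ from below. By the residue theorem,
\[
 \tilde p(0)=\frac{H'(w_0)}{\Psi'(w_0)}+\frac1{2\pi i}\int_{|t|=R}\frac{t^{n+1}g(t)k(t)}{\Psi(t)^2}\,dt .
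\]
Koebe's theorem gives $|\Psi(t)|\ge\ell/8$ for $|t|=R$, so the integral term is at most $C/\ell^2$ in modulus. At the point $w_0$ we have
\[
 |w_0g'/g|\le4J/\eta,\qquad |w_0k'/k|\le C/\eta,\qquad |w_0\Psi''/\Psi'|\le4/\eta .
\]
These follow, respectively, from Harnack's inequality for $-\log|g|$, a direct computation, and Bieberbach's inequality. For $M$ large they imply $|w_0H'(w_0)/H(w_0)|\ge n/2$, and hence
\[
 \Big|\frac{H'(w_0)}{\Psi'(w_0)}\Big|\ge\frac{n\eta\,|w_0|^{n+2}e^{-J}}{4\ell^2}.
\]
Since $|w_0|^n\ge e^{n\eta}\ge e^J$ and $n\eta\ge M$, the integral term is at most half of this lower bound. Together with \eqref{upper}, this shows that $p=\tilde p/\tilde p(0)$ satisfies $\|p(A)\|\le Ce^J\gamma^n$.

The last assertion of the theorem holds because $\beta$ is bounded and $G(w)=O(|w|-1)$ as $|w|\to1$.
\end{proof}

For the proof of Theorem~\ref{thm1}, let $\partial E$ be a rectifiable Jordan curve with $v=v(E)<\infty$. Then $\Psi$ extends to a homeomorphism of the closed exteriors. By the theorem of F.\ and M.\ Riesz, it preserves null sets of the boundaries in both directions. Consider the symmetric functions
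\[
 L(w,w')=\log\frac{\Psi(w)-\Psi(w')}{w-w'},\qquad \alpha=\Im L,
\]
with $\alpha(w,\infty)=0$. For real $s,t$ we write $\alpha[s,t]=\alpha(e^{is},e^{it})$. Let $\mu_s=|d_t\alpha[s,t]|$, a measure on $\{0<|t-s|<2\pi\}$. Since
\begin{equation}\label{dalpha}
 d_t\alpha[s,t]=d_t\arg\big(\Psi(e^{it})-\Psi(e^{is})\big)-dt/2,
\end{equation}
its mass is at most $4\pi v$ for almost every $s$.

For such $s$, the function $\alpha(e^{is},\cdot)$ is bounded on the unit circle. It is also bounded outside the circle. Indeed, a point of $\C\setminus E$ near $\Psi(e^{is})$ can be joined to $\partial E$ by a circular arc centered at $\Psi(e^{is})$, along which $\alpha$ changes by at most $4\pi$. So $\alpha(e^{is},\cdot)$ is a Poisson integral. Its mean is zero, hence it is bounded by $4\pi v$. It follows that $\alpha$ is the double Poisson integral of its bounded boundary function.

With $\kappa(r)=\min(r,r^{-1/2})$, we define for $y>0$
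\[
 \vartheta(s,y)=\int\kappa\Big(\frac{|t-s|}y\Big)\,d\mu_s(t),\qquad
 \varepsilon(x,y)=y+\int_{\mathbb R}\frac{y^{1/2}\,\vartheta(s,y)}{(y+|s-x|)^{3/2}}\,ds .
\]
For almost every $s$,
\begin{equation}\label{theta}
 \vartheta(s,y)\le Cv,\qquad\int_0^\infty\vartheta(s,y)\,\frac{dy}y\le Cv .
\end{equation}
We abbreviate $\beta((1+y)e^{ix})$ to $\beta(x,y)$.

\begin{lemma}\label{lem_geo}
For $0<y\le1$ we have $\beta(x,y)\le C\varepsilon(x,y)+\frac34\beta(x,2y)$.
\end{lemma}

\begin{proof}
After a rotation, $x=0$ and $w=1+y$. By \eqref{koebe}, we may assume that $\varepsilon=\varepsilon(0,y)$, and hence $y$, is smaller than a suitable absolute constant. Let $\omega_w$ be the harmonic measure of the unit circle at $w$, viewed on $(-\pi,\pi)$. Its density is at most $Cy/(y+|s|)^2$. The function $\Lambda=L(w,\cdot)-L(w,w)$ is holomorphic outside the unit disk, including at $\infty$. It is continuous up to the circle and vanishes at $w$.

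\emph{Step 1.} We claim that
\begin{equation}\label{L1}
 \int|\Im\Lambda|\,d\omega_w\le C\varepsilon .
\end{equation}
Let $s_1,\dots,s_4$ be independent random points with law $\omega_w$. The left-hand side of \eqref{L1} is at most the expectation of $|\alpha[s_1,s_2]-\alpha[s_3,s_4]|$. By the symmetry of $\alpha$, each of these two values is linked to $\alpha[\min s_i,\max s_i]$ by at most two differences of the form $\alpha[s_i,s_j]-\alpha[s_i,s_l]$, with $s_j$ strictly between $s_i$ and $s_l$.

Such a difference is bounded by the $\mu_{s_i}$-measure of the interval with endpoints $s_j$ and $s_l$. Given $s_i=s$, a point $t$ is counted only if $s_j$ lies between $s$ and $t$, and $s_l$ lies beyond $t$. This event has probability at most
\[
 C\min\Big(\frac{|t-s|}y,\ 1,\ \frac{y+|s|}{|t-s|}\Big)\le C\Big(1+\frac{|s|}y\Big)^{1/2}\kappa\Big(\frac{|t-s|}y\Big).
\]
Integrating against $d\mu_s(t)\,d\omega_w(s)$ proves \eqref{L1}.

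Transplant $\Lambda$ to the unit disk so that $w$ goes to $0$. By \eqref{L1} and Kolmogorov's theorem on conjugate functions, its $H^{1/2}$ quasi-norm is $O(\varepsilon)$. By the Hardy--Littlewood maximal theorem, so is the $L^{1/2}$ quasi-norm of its non-tangential maximal function, for any fixed aperture; see \cite[Chapters II and III]{Gar}. In particular, $\Lambda=O(\varepsilon)$ and $y\Lambda'=O(\varepsilon)$ at bounded hyperbolic distance from $w$.

\emph{Step 2: points $\zeta\in E$ with $|q_w(\zeta)|\le10$.} For $\Re\xi\le1$ and $|\xi|\le100$, put $t(\xi)=e^{y(1-\xi)}$ and
\[
 f(\xi)=q_w\big(\Psi(t(\xi))\big)=\frac{w-t(\xi)}y\,e^{\Lambda(t(\xi))}=\big(\xi+O(y)\big)\,e^{\Lambda(t(\xi))} .
\]
Call $b\in[-40,40]$ good if $\vartheta(-yb,y)\le C_1\varepsilon$ and if $|f(\xi)-\xi|\le C_1\varepsilon$ on the segment $[-20+ib,1+ib]$. These segments correspond to non-tangential paths of a fixed aperture. By Step 1, the definition of $\varepsilon$ and Chebyshev's inequality, we can fix $C_1$ so that the set of $b$ which are not good has measure less than $1$. Choose good numbers
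\[
 b_0\in[-31,-30],\qquad b_-\in[-21,-20],\qquad b_+\in[20,21],
\]
and consider the rectangle $\Pi=\{-20<\Re\xi<1,\ b_-<\Im\xi<b_+\}$.

On the left, upper and lower sides of $\Pi$ we have $f(\xi)=\xi+O(\varepsilon)$. On the right side, \eqref{dalpha} shows that the variation of $\arg(f(\xi)-f(1+ib_0))$ is at most $C\vartheta(-yb_0,y)+Cy=O(\varepsilon)$. At $\xi=1+ib_+$ this argument equals $\pi/2+O(\varepsilon)$. Hence, for $\xi$ on the right side, both $\xi$ and $f(\xi)$ lie in the convex cone
\[
 f(1+ib_0)+\{z\,;\ |\arg z-\pi/2|\le C\varepsilon\}.
\]
The points $q$ of this cone with $|q|\le10$ satisfy $|\Re q-1|\le C_2\varepsilon$.

Now let $|q|\le10$ and $\Re q<1-C_2\varepsilon$. Then $q\in\Pi$, and the linear homotopy between $f$ and the identity on $\partial\Pi$ avoids $q$. Thus $q\in f(\Pi)$, a set which is disjoint from $q_w(E)$. In view of \eqref{koebe}, we have shown that
\[
 1-\Re q\le C\varepsilon|q|^2\qquad\text{for }q\in q_w(E),\ |q|\le10 .
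\]

\emph{Step 3: points $\zeta\in E$ with $|q_w(\zeta)|>10$.} Put $\hat w=1+2y$, $q=q_w(\zeta)$ and $\hat q=q_{\hat w}(\zeta)$. Then
\[
 2\hat q=\frac{\Psi'(w)}{\Psi'(\hat w)}\,\big(q+e^{\Lambda(\hat w)}\big),\qquad
 \frac{\Psi'(\hat w)}{\Psi'(w)}=e^{\Lambda(\hat w)}\big(1+y\Lambda'(\hat w)\big).
\]
By Step 1, $2\hat q=q+1+O(\varepsilon|q|)$. In particular $|\hat q|\le0.6\,|q|$, and
\[
 1-\Re q\le2(1-\Re\hat q)+C\varepsilon|q|\le\big(0.72\,\beta(\hat w)+C\varepsilon\big)|q|^2 .
\]
Together with Step 2, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $I$ be an interval of length $h\le1$. Denote by $\bar\beta(y)$ and $\bar\varepsilon(y)$ the means of $\beta(\cdot,y)$ and $\varepsilon(\cdot,y)$ over $I$, and by $3I$ the concentric interval of length $3h$. We claim that
\begin{equation}\label{carleson}
 \int_0^h\bar\beta(y)\,\frac{dy}y\le CD,
\end{equation}
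where $D=v$ in case (a), and $D=\log\tau$ with $\tau=\tau(E)$ in case (b).

Separating $s\in3I$ from $s\notin3I$ and using \eqref{theta}, we find for $y\le h$
\begin{equation}\label{mean}
 \bar\varepsilon(y)\le\frac Ch\int_{3I}\vartheta(s,y)\,ds+Cv\,(y/h)^{1/2}.
\end{equation}
Hence $\int_0^h\bar\varepsilon\,dy/y\le Cv$, again by \eqref{theta}. Lemma~\ref{lem_geo} and \eqref{koebe} now give, for every $y_0\in(0,h)$,
\[
 \int_{y_0}^h\bar\beta\,\frac{dy}y\le Cv+\frac34\int_{y_0}^h\bar\beta\,\frac{dy}y+15\log2 .
\]
This proves \eqref{carleson} in case (a).

In case (b) we use Radon's inequality \cite{Ra} for subarcs: along an arc issuing from $z$, the variation of $\arg(\sigma-z)$ does not exceed the rotation of the arc. (For a polygon, the unsigned angle between the radial and tangent directions starts at $0$. Along each edge it decreases by the variation of the argument, and at each vertex it increases by at most the turning angle. The general case follows by inscribing polygons.) With \eqref{dalpha} and Fubini's theorem, this gives
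\[
 \int_{3I}\mu_s\big(\{|t-s|<r\}\big)\,ds\le C\tau\min(r,h).
\]
Therefore
\[
 \int_{3I}\vartheta(s,y)\,ds\le C\tau\sum_{k\ge0}2^{-k/2}\min(2^ky,h)\le C\tau\sqrt{yh},
\]
and $\bar\varepsilon(y)\le C\tau(y/h)^{1/2}$ by \eqref{mean}. Since $\frac34\,2^{1/3}<1$, iterating Lemma~\ref{lem_geo} yields $\bar\beta(y)\le C\tau(y/h)^{1/3}$. Together with $\bar\beta\le20$, this proves \eqref{carleson} in case (b).

It remains to bound $J_n$. We use the identity
\[
 G(w)=\frac12\log\Big(1+\frac{(|w|^2-1)(|w_0|^2-1)}{|w-w_0|^2}\Big).
\]
As $\beta\le20$, the disk $|w-w_0|<(|w_0|-1)/2$ contributes at most $C$ to $J_n$. Outside this disk, write $w=(1+y)e^{ix}$ with $y<1$ and $|x-x_0|\le\pi$, where $x_0=\arg w_0$. With $\eta=1-\gamma$, we have there
\[
 \frac{G(w)}y\le\frac{C\eta}{(\eta+y+|x-x_0|)^2}.
\]
By \eqref{carleson}, the region where $2^k\eta\le\eta+y+|x-x_0|<2^{k+1}\eta$ contributes at most $C2^{-k}D$. Summing over $k\ge0$ gives $J_n\le CD$, and Theorem~\ref{thm2} completes the proof.
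\end{proof}

\begin{remark}\label{rem}
{\bf (a)} The factor $K$ in front of $\gamma^n$ in Theorem~\ref{thm1} is invariant under translations. So for each $a\notin E$ there is $p_a\in\PP_n$ with $p_a(a)=1$ and $\|p_a(A)\|\le K|\Phi(a)|^{-n}$ for all $A$ satisfying \eqref{R}. These operators include the scalars in $E$, so the polynomials $\Phi(a)^np_a$ have a limit point as $a\to\infty$. This gives a monic $p$ of degree $n$ with $\|p(A)\|\le K\operatorname{cap}(E)^n$, which is the corresponding bound for the ideal Arnoldi problem.

{\bf (b)} The numerator $1$ in \eqref{R} cannot be increased, even for a disk. By \cite[Remark 3.6]{CTY}, there are direct sums $T$ of matrix-weighted shifts with Kreiss constant arbitrarily close to $1$ and $\|T^k\|\to\infty$. Such a $T$ is unitarily equivalent to $e^{i\theta}T$ for all $\theta$, so $\|\sum_jc_jT^j\|\ge|c_k|\,\|T^k\|$ for every $k$. Hence $1/\delta_n(T-2)\le\sum_{k\le n}2^k/\|T^k\|=o(2^n)$, whereas $\gamma=1/2$.
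\end{remark}

\section{Two counterexamples}

\begin{proof}[Proof of Theorem~\ref{thm3}(a)]
The statement is invariant under translations, so we ignore the requirement $0\notin E$. Let $E$ be the square $[-1,1]^2$ with the cusp $\{x-id\,;\ x>0,\ 0<d<x^2/2\}$ removed.

For small $a>0$, consider the square $[a,3a]\times[0,2a]\subset E$, with center $c=2a+ia$. Let $H^2$ be the closure of the polynomials in $L^2$ of the harmonic measure of this square at $c$, and let $N$ be multiplication by the variable on $H^2$. On $H^2\oplus\C$ we define
\[
 A_a(f,\lambda)=(Nf+b\lambda,\ c\lambda),\qquad b=\sqrt{a/6}.
\]
The spectrum of $A_a$ lies in the small square, and $\|A_a\|\le1/8$ for small $a$. For $|z|\ge1/2$ we have $\dist(z,E)\le|z|-1/8$, so the resolvent bound holds there.

Let now $z=x-id$ lie in the cusp, so that $\dist(z,E)\le d$. Put $s=|c-x|^2$. Then $s\ge a^2$ and $s\ge x^2/5$, whence $d\le5s/2$. For a polynomial $f$,
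\[
 \|(N-z)f\|^2-d^2\|f\|^2\ge\|(N-x)f\|^2\ge s\,|f(c)|^2 .
\]
Also $\langle(N-z)f,1\rangle=(c-z)f(c)$ and $|c-z|^2=s+2ad+d^2$. Hence
\[
 \|(A_a-z)(f,\lambda)\|^2-d^2\|(f,\lambda)\|^2\ge s|f(c)|^2-2b\,|c-z|\,|f(c)\lambda|+(b^2+s)|\lambda|^2 .
\]
The right-hand side is non-negative provided that $b^2(2ad+d^2)\le s^2$. This holds for $a\le1/7$, because $2ad+d^2\le(5/a+7)s^2$. Thus $A_a$ satisfies the resolvent bound everywhere outside $E$.

The first component of $F_n(A_a)(0,1)$ is the function $b\,(F_n(\zeta)-F_n(c))/(\zeta-c)$. We have $F_n(c)\to0$ by the Riemann--Lebesgue lemma. On a piecewise Dini-smooth Jordan curve, cusps allowed, $F_n/\Phi^n\to1$ uniformly on compact sets free of corners \cite[Theorem 2]{MRW}. So $|F_n|\to1$ on $[a,3a]$, a side of harmonic measure $1/4$ on which $|\zeta-c|\le2a$. Consequently,
\begin{equation}\label{blow}
 \liminf_{n\to\infty}\|F_n(A_a)\|\ge\frac b{4a}=\frac1{4\sqrt{6a}}.
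\end{equation}
We take for $A$ the direct sum of the $A_a$ over a sequence $a\to0$. Then $\|F_n(A)\|\to\infty$, while $|F_n|\le1+v(E)$ on $E$.
\end{proof}

\begin{remark}
Instead of the cusp, remove from $[-1,1]^2$ all open disks of radius $d=a^2$ centered at the points $x-id$ with $x\ge0$. The computation above gives $\|(x-id-A_a)^{-1}\|\le1/d$, and \eqref{blow} still holds. Up to a rigid motion, this is the situation of \cite[Remark 5(b)]{BC}, and $\tau(E)$ stays bounded as $a\to0$. So in that situation $\|F_n(A)\|$ admits no bound in terms of $v(E)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm3}(b)]
\emph{The set.} Let $a_k=k^{-2/3}$ and $d_k(x)=\dist(x,2^{-k}\mathbb Z)$. We use the function of Takagi type and its partial sums
\[
 f=-\sum_{k\ge1}a_kd_k,\qquad f_j=-\sum_{1\le k<j}a_kd_k .
\]
We have $-1/2\le f\le0$, and $f_j$ is the piecewise affine interpolant of $f$ at the points of $2^{-j}\mathbb Z$. The derivatives $d_k'$ are Rademacher functions and $\sum a_k^2<\infty$. So $f$ is absolutely continuous, and $f_j'$ converges almost everywhere. Hence
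\[
 E=\{x+iy\,;\ 1\le x\le2,\ -2\le y\le f(x)\}
\]
is bounded by a rectifiable Jordan curve. We write $\zeta(x)=x+if(x)$.

By the Borel--Cantelli lemma, there are a constant $M$ and a compact set $Z\subset(1,2)$ of positive measure such that
\begin{equation}\label{Z}
 |f_k'(x)|\le M,\qquad d_k(x)\ge2^{-k}/(Mk^2)\qquad(x\in Z,\ k\ge1).
\end{equation}
In the rest of this proof, the positive constants $c$ and $C$ may depend on $M$.

Let $x\in Z$ and $k\ge0$. By \eqref{Z}, some $f_i$ with $i\ge k-C\log(k+2)$ is affine on $[x-2^{-k},x+2^{-k}]$. On this interval each remaining term $a_ld_l$ has oscillation at most $a_l\min(2^{1-k},2^{-l})$. Thus $f$ differs there from an affine function of slope at most $M$ in modulus by at most
\begin{equation}\label{flat}
 C\,2^{-k}(k+2)^{-2/3}\log(k+2).
\end{equation}
In particular, $\zeta$ is Lipschitz on $Z$.

\emph{A geometric estimate.} Let $z\notin E$, $d=\dist(z,E)$ and $\phi(\xi)=|\xi-z|^2-d^2$, so that $\phi\ge0$ on $E$. Put $\phi_x=\phi(\zeta(x))$. We claim that, uniformly in $z$,
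\begin{equation}\label{HS}
 d^2\iint_{Z\times Z}\frac{ds\,dt}{\phi_s\,\phi_t\,\log^2(2/|s-t|)}\le C .
\end{equation}

Let $j\ge1$ be the least integer with $a_j2^jd\ge C_3$, where $C_3$ is a large constant. Let $x\in Z$, and let $x_-<x<x_+$ be its neighbors in $2^{-j}\mathbb Z$. The chord $[\zeta(x_-),\zeta(x_+)]$ passes at height at least $a_jd_j(x)$ above $\zeta(x)$. Move from $\zeta(x)$ towards $z$ by the distance $\varrho=a_jd_j(x)/(1+M)\le d$. The point $\xi$ so obtained satisfies $\phi(\xi)\le\phi_x-\varrho d$. It lies on a downward translate of the chord with both endpoints in $E$, and so $\phi(\xi)\ge-2(1+M^2)2^{-j}d_j(x)$. For $C_3$ large, we conclude that
\begin{equation}\label{buried}
 \phi_x\ge c\,a_j\,d\;d_j(x)\qquad(x\in Z).
\end{equation}
If $j$ is below a fixed bound, then $\phi_x\ge cd$ on $Z$ and \eqref{HS} is clear. So let $j$ be large. Then $d$ is comparable to $2^{-j}j^{2/3}$.

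Let $x_0$ minimize $\phi_x$ on $Z$. Take $x\in Z$ with $r=|x-x_0|\in(2^{-k-1},2^{-k}]$ and $k\le j$. The midpoint $\xi$ of $[\zeta(x_0),\zeta(x)]$ satisfies $\phi(\xi)\le\phi_x-r^2/4$. On the other hand, \eqref{flat} and $j/(k+2)\le j-k+1$ give
\[
 \phi(\xi)\ge-2d\,\dist(\xi,E)\ge-C\,r\,2^{-j}(2^jr)^{1/2}\log j .
\]
Hence $\phi_x\ge|x-x_0|^2/8$ whenever $|x-x_0|\ge C2^{-j}\log^2j$. The other points of $Z$ lie in $O(\log^2j)$ intervals of the grid $2^{-j}\mathbb Z$. By \eqref{Z} and \eqref{buried}, each of these intervals contributes at most $C2^j\log j$ to $\int_Zdx/\phi_x$. With $Z_1=\{x\in Z\,;\ |x-x_0|\le2^{-j/2}\}$, we obtain
\[
 \int_Z\frac{dx}{\phi_x}\le C2^j\log^3j,\qquad\int_{Z\setminus Z_1}\frac{dx}{\phi_x}\le C2^{j/2}.
\]
On $Z_1\times Z_1$ the logarithm in \eqref{HS} is at least $cj$, so this part contributes at most $Cj^{4/3-2}\log^6j$. The rest contributes at most $C2^{-j/2}j^{4/3}\log^3j$. This proves \eqref{HS}.

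\emph{The operator.} Let $\omega$ now be the harmonic measure of $\partial E$ at $0$, and put $k(s,t)=\big(|s-t|\log(2/|s-t|)\big)^{-1}$. For a polynomial $p$, write $p_x=p(\zeta(x))$ and
\[
 \|p\|^2=\int_{\partial E}|p|^2d\omega+\int_Z|p_x|^2dx+\varepsilon\iint_{Z\times Z}k(s,t)\,|p_s-p_t|^2\,ds\,dt .
\]
Let $\mathcal H$ be the completion for this norm, and let $A$ be multiplication by the variable. It is bounded, because $\zeta$ is Lipschitz on $Z$. For $\xi,\xi'\in E$ we have the identity
\[
 \big|(\xi-z)\overline{(\xi'-z)}-d^2\big|^2=\phi(\xi)\phi(\xi')+d^2|\xi-\xi'|^2 .
\]
It implies that, for all $\lambda,\lambda'\in\C$,
\[
 |(\xi-z)\lambda-(\xi'-z)\lambda'|^2-d^2|\lambda-\lambda'|^2\ge-2d\,|\xi-\xi'|\,|\lambda\lambda'| .
\]
Therefore
\[
 \|(A-z)p\|^2-d^2\|p\|^2\ge\int_Z\phi_x|p_x|^2dx-C\varepsilon d\iint_{Z\times Z}\frac{|p_sp_t|}{\log(2/|s-t|)}\,ds\,dt .
\]
By \eqref{HS} and the Cauchy--Schwarz inequality, we can fix $\varepsilon>0$ so that this is non-negative for all $p$ and all $z\notin E$. The unbounded connected set $\C\setminus E$ then contains no boundary point of $\sigma(A)$. Hence $\sigma(A)\subset E$, and $\|(z-A)^{-1}\|\le1/\dist(z,E)$.

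\emph{The lower bound.} Suppose that $\delta_n(A)/\gamma^n$ is bounded along a subsequence. Applying the optimal polynomials of $A$ to the vector $1$, we find $q_n\in\PP_n$ with $q_n(0)=\gamma^{-n}$ which are bounded in $\mathcal H$. We may assume that they converge weakly in $L^2(Z)$. Let $r_n=q_n-q_{n'}$, where $n'<n$ is the preceding index of the subsequence. Then $r_n$ is bounded in $\mathcal H$ and tends weakly to $0$ in $L^2(Z)$.

For $T>0$, the kernel $\min(k,T)$ defines a compact operator on $L^2(Z)$. Replacing $k$ by this kernel in $\|r_n\|^2$ and expanding the square, we get
\[
 \limsup_n\int_Zb_T(s)\,|r_n(\zeta(s))|^2ds\le C',\qquad b_T(s)=\int_Z\min(k(s,t),T)\,dt,
\]
with $C'$ independent of $T$. As $T\to\infty$, $b_T$ increases to infinity at every density point of $Z$. So $r_n\circ\zeta\to0$ in measure on $Z$.

By the theorem of F.\ and M.\ Riesz, $\omega$ is equivalent to $dx$ on the graph of $f$. Since $r_n$ is bounded in $L^2(\omega)$, it follows that $\int\log|r_n|\,d\omega\to-\infty$. But Jensen's inequality for $r_n/\Phi^n$ gives
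\[
 \int\log|r_n|\,d\omega\ge\log\big(\gamma^n|r_n(0)|\big)\ge\log(1-\gamma).
\]
This contradiction completes the proof.
\end{proof}

\section{Applications to Krylov subspace methods}

After $n$ steps of GMRES for a system with matrix $A$, the relative residual is at most $\delta_n(A)$. Suppose that $A$ is within distance $\varepsilon$ of a normal matrix. Its eigenvalues then lie in a union of disks of radius $\varepsilon$, and such a union has reentrant corners. The usual pseudospectral argument, see for instance \cite{SEM}, integrates the norm of the resolvent around strictly larger disks, and so gives a larger convergence factor. Theorem~\ref{thm1} allows us to keep the radius $\varepsilon$.

\begin{corollary}\label{cor1}
Let $A=N+B$, where $N$ is a normal matrix and $\|B\|\le\varepsilon$. Let $E$ be the union of the closed disks of radius $\varepsilon$ about the eigenvalues of $N$, with its holes filled in. Suppose that $0\notin E$ and that $\partial E$ is a Jordan curve of length $L$. Then
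\[
 \delta_n(A)\le(2L/\varepsilon)^C\,\gamma^n\qquad(n\ge1).
\]
\end{corollary}

\begin{proof}
For $z\notin E$ and $\|x\|=1$ we have
\[
 \|(A-z)x\|\ge\dist(z,\sigma(N))-\varepsilon=\dist(z,E),
\]
which gives \eqref{R}. The curve $\partial E$ consists of convex circular arcs, of total rotation $L/\varepsilon$, joined at reentrant corners, of total rotation $L/\varepsilon-2\pi$. Hence $\tau(E)\le2L/\varepsilon$, and Theorem~\ref{thm1}(b) applies.
\end{proof}

The bound is sharp up to its constant. By increasing the multiplicities of $N$ and taking $B$ diagonal in an eigenbasis of $N$, one obtains normal matrices $A$ whose spectrum contains any given finite subset of $\partial E$. The supremum of $\delta_n(A)$ over these matrices is at least $\gamma^n$.

Since our constants do not depend on the position of the origin, we also obtain the Bernstein--Walsh rate for polynomial approximation of matrix functions.

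\begin{corollary}\label{cor2}
Let $E$ and $A$ be as in Theorem~\ref{thm1}(a). Let $r>1$, and let $f$ be holomorphic near $E_r=E\cup\{|\Phi|\le r\}$. Then
\[
 \min_{p\in\PP_{n-1}}\|f(A)-p(A)\|\le e^{Cv(E)}\,\frac{r^{1-n}}{r-1}\,\max_{E_r}|f|\qquad(n\ge1).
\]
\end{corollary}

\begin{proof}
For $z=\Psi(re^{i\theta})$, take $p_z$ from Remark~\ref{rem}(a). The operator $(z-A)^{-1}(1-p_z(A))$ is a polynomial in $A$ of degree less than $n$. So the distance from $(z-A)^{-1}$ to the space of such polynomials is at most $e^{Cv(E)}r^{-n}\|(z-A)^{-1}\|$. By \eqref{kreiss}, $\|(z-A)^{-1}\|\,|dz|\le8r\,d\theta/(r-1)$. The claim now follows from Cauchy's formula for $f(A)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Be} B. Beckermann, \emph{Image num\'erique, GMRES et polyn\^omes de Faber}, C. R. Math. Acad. Sci. Paris 340 (2005), 855--860.

\bibitem{BC} B. Beckermann and M. Crouzeix, \emph{Faber polynomials of matrices for non-convex sets}, arXiv:1310.1356.

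\bibitem{CTY} N. Chalmoukis, G. Tsikalas and D. Yakubovich, \emph{Operators with small Kreiss constants}, arXiv:2512.10025.

\bibitem{CG1} M. Crouzeix and A. Greenbaum, \emph{Spectral sets: numerical range and beyond}, SIAM J. Matrix Anal. Appl. 40 (2019), 1087--1101.

\bibitem{CG2} M. Crouzeix and A. Greenbaum, \emph{Update to: Spectral sets: numerical range and beyond}, arXiv:2609.22460.

\bibitem{DEY} M. A. Dritschel, D. Est\'evez and D. Yakubovich, \emph{Tests for complete $K$-spectral sets}, J. Funct. Anal. 273 (2017), 984--1019.

\bibitem{Ga} D. Gaier, \emph{The Faber operator and its boundedness}, J. Approx. Theory 101 (1999), 265--277.

\bibitem{Gar} J. B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, New York, 1981.

\bibitem{Go} A. M. Gomilko, \emph{Conditions on the generator of a uniformly bounded $C_0$-semigroup}, Funct. Anal. Appl. 33 (1999), 294--296.

\bibitem{GT} A. Greenbaum and L. N. Trefethen, \emph{GMRES/CR and Arnoldi/Lanczos as matrix approximation problems}, SIAM J. Sci. Comput. 15 (1994), 359--368.

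\bibitem{GH} A. Grigor'yan and W. Hansen, \emph{Lower estimates for a perturbed Green function}, J. Anal. Math. 104 (2008), 25--58.

\bibitem{Ji} S. Jin, \emph{The numerical range is a 2-spectral set}, preprints.org 202607.1919 (2026).

\bibitem{Jo} P. W. Jones, \emph{Rectifiable sets and the traveling salesman problem}, Invent. Math. 102 (1990), 1--15.

\bibitem{KP} T. K\"ovari and Ch. Pommerenke, \emph{On Faber polynomials and Faber expansions}, Math. Z. 99 (1967), 193--206.

\bibitem{LS} E. Lorist and F. Schwenninger, \emph{A solution to Crouzeix's conjecture}, arXiv:2608.03841.

\bibitem{MRW} E. Mi\~na-D\'iaz, O. Rubin and A. Wennman, \emph{Norms of Chebyshev and Faber polynomials on curves with corners and cusps}, arXiv:2509.22588.

\bibitem{PT} M. Putinar and G. Tsikalas, \emph{A general framework for universal bounds on the analytic functional calculus}, arXiv:2611.01503.

\bibitem{Ra} J. Radon, \emph{\"Uber die Randwertaufgaben beim logarithmischen Potential}, Sitzungsber. Akad. Wiss. Wien 128 (1919), 1123--1167.

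\bibitem{SF} D.-H. Shi and D.-X. Feng, \emph{Characteristic conditions of the generation of $C_0$ semigroups in a Hilbert space}, J. Math. Anal. Appl. 247 (2000), 356--376.

\bibitem{SEM} J. A. Sifuentes, M. Embree and R. B. Morgan, \emph{GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning}, SIAM J. Matrix Anal. Appl. 34 (2013), 1066--1088.

\bibitem{TT} K.-C. Toh and L. N. Trefethen, \emph{The Kreiss matrix theorem on a general complex domain}, SIAM J. Matrix Anal. Appl. 21 (1999), 145--165.

\bibitem{Wi} H. Widom, \emph{Extremal polynomials associated with a system of curves in the complex plane}, Adv. Math. 3 (1969), 127--232.

\end{thebibliography}

\end{document}
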